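# Sharp Minimax Asymptotics for Scalar Extremum Seeking with High-Order Plants and Small Sensor Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a deterministic causal controller can hold one parameter at the optimum of an unknown dynamic plant when the sensor drifts. The plants start near equilibrium and have at most $n$ states, uniformly bounded nonlinearity, and Lyapunov decay rate $\lambda$. The gradient of the equilibrium map grows at least linearly, with slope $m$, and the drift rate has limit superior at most $\delta$. As $\delta\to0$ and $n\to\infty$ at any relative rate, the minimax ultimate parameter error is asymptotic to
$$
\sqrt{\frac{\pi}{2\mathbf E\mathbf K'}\cdot\frac{\delta\log(\lambda/\delta)}{m\lambda}},
\qquad\text{where}\quad \frac{\mathbf K}{\mathbf K'}=\frac{4\pi n}{\log(\lambda/\delta)}
$$
and $\mathbf K,\mathbf K',\mathbf E$ are complete elliptic integrals. The elliptic factor is the field at the center of a finite parallel-plate capacitor. A fixed-speed derivative-ratio relay attains this value by subtracting a fitted transient after each reversal. Without the fit, and with a dwell of at least $1/\lambda$, the relay can attain it if and only if $n/\log(\lambda/\delta)\to\infty$.

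## 1. Introduction

Extremum-seeking control (ESC) drives a plant toward the minimizer of a steady-state map that is observed only through the plant dynamics. Classical designs make the transient small by slow probing (Krstić and Wang, 2000; Tan et al., 2006) or by waiting between updates (Teel and Popović, 2001). Recent sliding-mode designs use time scaling for the same purpose (Aminde et al., 2026). These analyses bound the error of a particular controller. The minimax theory of derivative-free optimization covers all algorithms, but its standard model is a static oracle with random noise (Polyak and Tsybakov, 1990; Duchi et al., 2015).

Kim (2026) moves the parameter at velocity $v=\pm\rho$, estimates the gradient by $\dot y/v$, and forbids reversals during a dwell $\tau$. With deadband $h_g$ and drift rate at most $\delta$, Corollary 2 of that paper gives the ultimate error bound
$$
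\frac1m\Big(C_\Delta\rho+\frac{\delta}{\rho}+h_g\Big)+\rho\tau .
$$
Its recovery rule requires a dwell of order $\log(1/\rho)$, so the optimized bound has order $\sqrt{\delta\log(1/\delta)}$. The reversal decision ignores everything measured during the dwell. How much could a controller gain by using those data, or by abandoning fixed-speed motion altogether?

For small drift and high plant order, this paper answers the question with the exact leading constant. The criterion is the worst-case asymptotic gain from drift rate to parameter error. Under it, nothing is gained by abandoning fixed-speed motion. The value of the discarded data depends on the ratio of the plant order $n$ to $\log(1/\delta)$. When this ratio tends to zero, the minimax error is asymptotic to $\sqrt{8n\delta/(m\lambda)}$. When it tends to infinity, the error is asymptotic to $\sqrt{\delta\log(1/\delta)/(m\lambda)}$. Theorem 1 gives the whole transition. No earlier asymptotically exact minimax error for this problem is known to the author.

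Two resources limit how long a reversal transient can imitate a gradient: its number of poles and its amplitude. In the frequency domain they act as the charge and the voltage of a capacitor. The upper bound comes from a dual certificate for this capacitor. The lower bound comes from an all-pass delay line that a weak feedback makes the signal traverse twice.

Several ingredients are classical. Indistinguishability arguments belong to optimal recovery (Micchelli and Rivlin, 1977) and underlie the sharp limits for differentiators (Seeber and Haimovich, 2023). Condenser potentials govern the growth of rational functions (Gonchar, 1969), and the capacitor map goes back at least to Love (1924). The tail estimate below is related to Turán's (1984) inequalities and to the finite-range inequalities of Mhaskar and Saff (1985), but it uses order and amplitude together. Metsch et al. (2022) accelerate ESC by extrapolating the transient of the loop itself for a static quadratic map. The relay architecture and the ramp correction are taken from Kim (2026).

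Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$ is the $L^1(0,\infty)$ norm. For a transfer function, $\|\cdot\|_1$ refers to its impulse response. The mass of a measure $\mu$ is $|\mu|$. The letter $C$ denotes constants that may change from line to line and do not depend on $\delta$, $\rho$, the order, or the individual plant.

## 2. Minimax extremum-seeking problem

### 2.1. Plant class and assumptions

Consider
$$
\dot x=f(x,\theta),\qquad y=h(x)+\nu,\qquad \theta\in\Theta=[-1,1], \tag{1}
$$
with equilibria $f(\ell(\theta),\theta)=0$, where $f,h,\ell$ are $C^2$. Set $J=h\circ\ell$ and $A(\theta)=f_x(\ell(\theta),\theta)$. Fix $\lambda,m>0$ and $M\ge3m+2$.

**Assumption 1 (Uniform stability).** On the tube $\|x-\ell(\theta)\|\le1$, $\theta\in\Theta$, the norms of $\ell',\ell'',h_x,h_{xx}$ are at most $M$, and those of $f_{xx},f_{x\theta}$ are at most $\lambda M$. A symmetric $C^1$ matrix function $P(\theta)$ satisfies
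$$
I\preceq P\preceq MI,\qquad \|P'\|\le M,\qquad A^\top P+PA\preceq-2\lambda P .
$$

**Assumption 2 (Linear gradient growth).** For some $\theta^\star\in[-\frac12,\frac12]$ and all $\theta\in\Theta$,
$$
J'(\theta)\operatorname{sgn}(\theta-\theta^\star)\ge m|\theta-\theta^\star| .
$$

**Assumption 3 (Asymptotic drift rate).** The disturbance $\nu$ is $C^1$, and $\limsup_{t\to\infty}|\dot\nu(t)|\le\delta$.

Let $\mathcal P_n$ contain the plants with at most $n$ states that satisfy Assumptions 1 and 2, and let $\mathcal P_\infty=\bigcup_n\mathcal P_n$. No bound on $\|A\|$ is imposed. Initial conditions satisfy $\|x(0)-\ell(\theta(0))\|\le1/(4M^2)$.

### 2.2. Seekers and ultimate error

A *seeker* is a deterministic causal rule that generates a continuous signal $\theta(t)\in\Theta$ from $\theta(0)$ and the past of $y$. It may depend on $(n,\delta,\lambda,m,M)$. Its *error* is the supremum of $\limsup_{t\to\infty}|\theta(t)-\theta^\star|$ over all plants in $\mathcal P_n$, initial conditions, admissible disturbances, and closed-loop solutions. The error is infinite if some of these data admit no solution on $[0,\infty)$. Let $\mathcal E_n(\delta)$ be the infimum of the error over all seekers.

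For a modulus $k\in(0,1)$, let $\mathbf K,\mathbf E$ be the complete elliptic integrals, and let $\mathbf K',\mathbf E'$ be those for $k'=\sqrt{1-k^2}$. Since $\mathbf K/\mathbf K'$ increases from $0$ to $\infty$, the formula
$$
\Phi\Big(\frac{\mathbf K}{\pi\mathbf K'}\Big):=\frac{\pi}{2\mathbf E\mathbf K'} \tag{2}
$$
defines a positive continuous function on $(0,\infty)$. The limits $k\to0$ and $k\to1$ give
$$
\lim_{c\to0}\Phi(c)/c=2,\qquad \Phi(\infty):=\lim_{c\to\infty}\Phi(c)=1 . \tag{3}
$$
Legendre's relation $\mathbf E\mathbf K'=\pi/2+\mathbf K(\mathbf K'-\mathbf E')$ shows that $\Phi(c)<1$ for finite $c$. For $0<\delta<\lambda$, define
$$
\Lambda:=\frac12\log\frac{\lambda}{\delta},\qquad T:=\frac{\Lambda}{\lambda}\,\Phi\Big(\frac{2n}{\Lambda}\Big). \tag{4}
$$

Rescaling time replaces $(\lambda,\delta)$ by $(1,\delta/\lambda)$. Sections 3–6 and all proofs therefore take $\lambda=1$, so that $e^{-\Lambda}=\sqrt\delta$.

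## 3. Derivative-ratio relay with transient fitting

### 3.1. Search motion and reversal rule

Choose $\rho>0$, $\tau\ge1$, and $h_g\ge0$ with $\rho\tau\le1$. The parameter obeys $\dot\theta=v\in\{-\rho,\rho\}$. An interval of constant $v$ is called a *leg*, and time on a leg is measured from its start. The first leg moves right if $\theta(0)\le0$ and left otherwise.

Given a continuous gradient surrogate $g$, the leg ends at the first $t\ge\tau$ for which
$$
\operatorname{sgn}(v)\,g(t)\ge h_g, \tag{5}
$$
or when $\theta$ reaches the end of $\Theta$. Every leg lasts at least $\tau$, because the first has room $1\ge\rho\tau$ and each later leg retraces its predecessor.

**Lemma 1 (Relay accuracy).** Let $0\le\epsilon<1$. Suppose that on all sufficiently late legs
$$
|g(t)-J'(\theta(t))|\le h_g+\epsilon|J'(\theta(t))|\qquad(t\ge\tau). \tag{6}
$$
Then
$$
\limsup|\theta-\theta^\star|\le\max\Big\{\rho\tau,\ \frac{2h_g}{(1-\epsilon)m}\Big\}.
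$$

*Proof.* If $\theta<\theta^\star$, then (6) gives $g\le h_g-(1-\epsilon)|J'|<h_g$. Late rightward legs therefore end at $\theta\ge\theta^\star$. By symmetry, late leftward legs end at $\theta\le\theta^\star$. The next rightward leg thus satisfies $\theta(\tau)-\theta^\star\le\rho\tau$. From time $\tau$ on, (5) holds whenever $(1-\epsilon)m(\theta-\theta^\star)\ge2h_g$. This bounds the right end of the leg, and the left end is treated in the same way. ∎

### 3.2. Unfitted and fitted surrogates

The *unfitted relay* uses $g=\widehat g:=\dot y/v$. The derivative is a causal functional of the $C^1$ signal $y$. Apart from the reflection at the ends of $\Theta$ and the treatment of ties and startup, this is the controller of Kim (2026) once its sliding modes are established.

Let $\mathcal T_n$ contain the real functions $\psi$ on $[0,\infty)$ that satisfy $|\psi(t)|\le C_\psi e^{-t}$ and have a strictly proper rational Laplace transform with at most $n$ poles, counted with multiplicity. The constant $C_\psi$ is given by Lemma 2. At time $\tau$ of each leg, the *fitted relay* selects $\widehat\psi\in\mathcal T_n$ with
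$$
\int_0^\tau|\widehat g-\widehat\psi|\le\inf_{\psi\in\mathcal T_n}\int_0^\tau|\widehat g-\psi|+\sqrt\delta . \tag{7}
$$
For the rest of the leg it uses
$$
g(t)=\int_{t-1}^t(\widehat g-\widehat\psi). \tag{8}
$$

## 4. Transient structure under fixed-rate search

The next lemma shows that, up to $O(\rho)$, the reversal transient of the nonlinear plant is a linear response of order at most $n$.

**Lemma 2 (Reversal transient).** There are $\rho_0,C_\psi,C>0$, depending only on $M$, with the following property. For $\rho\le\rho_0$ and any plant in $\mathcal P_n$, either relay has a solution on $[0,\infty)$. On each sufficiently late leg there is $\psi\in\mathcal T_n$ such that
$$
\big|\widehat g(t)-J'(\theta(t))-\psi(t)-\dot\nu(t)/v\big|\le C\rho . \tag{9}
$$

*Proof.* Write $\widetilde x=x-\ell(\theta)$ and $|z|_P=(z^\top P(\theta)z)^{1/2}$. In the tube,
$$
D^+|\widetilde x|_P\le\Big(-1+\frac{M\rho}2+\frac{M^{3/2}\|\widetilde x\|}2\Big)|\widetilde x|_P+M^{3/2}\rho ,
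$$
where $D^+$ is the upper Dini derivative. For small $\rho$, the set $|\widetilde x|_P\le M^{-3/2}/4$ is invariant and contains the initial state. Hence the solution is global, and eventually $\|\widetilde x\|\le C\rho$.

The ramp-corrected velocity $\zeta=f(x,\theta)-\ell'(\theta)v$ satisfies, on each leg,
$$
\dot\zeta=f_x\zeta+(f_x\ell'+f_\theta)v-\ell''v^2 .
$$
The factor $f_x\ell'+f_\theta$ vanishes at $\widetilde x=0$, so the last two terms are eventually $O(\rho^2)$. Since $\|f_x-A\|\le M\|\widetilde x\|$, it follows that $D^+|\zeta|_P\le-\frac12|\zeta|_P+C\rho^2$. A reversal changes $\zeta$ by at most $2M\rho$, and legs last at least one time unit. Thus eventually $\|\zeta\|\le C\rho$ and $\dot\zeta=A(\theta)\zeta+O(\rho^2)$.

On a late leg that starts at $\theta_0$, put $\bar\zeta(t)=e^{A(\theta_0)t}\zeta(0^+)$. Then $\|\bar\zeta(t)\|\le C\rho e^{-t}$. Since $\|A'\|\le M^2+M$,
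$$
\|(A(\theta)-A(\theta_0))\bar\zeta\|\le C\rho^2te^{-t}.
$$
The difference $\zeta-\bar\zeta$ starts at zero and solves the equation with matrix $A(\theta)$ and forcing $O(\rho^2)$. It is therefore $O(\rho^2)$. Finally,
$$
\dot y-\dot\nu=h_x(x)(\ell'v+\zeta)=J'(\theta)v+h_x(\ell(\theta_0))\bar\zeta+O(\rho^2),
$$
because $\|h_x(x)-h_x(\ell(\theta))\|\le C\rho$ and $\|h_x(\ell(\theta))-h_x(\ell(\theta_0))\|\le C\rho t$. Division by $v$ gives (9) with $\psi=h_x(\ell(\theta_0))\bar\zeta/v$. ∎

## 5. Extrapolation of a fitted transient

### 5.1. The capacitor and its dual certificate

On the half-plane $\mathbb H=\{\operatorname{Re}w>0\}$, define
$$
\Gamma(w,p):=\log\Big|\frac{w+\bar p}{w-p}\Big|,\qquad U^\mu(w):=\int\Gamma(w,p)\,d\mu(p),\qquad Q(w):=2\operatorname{Re}\frac1w .
$$
Here $\Gamma$ is the symmetric Green function. For real $\xi>0$ one has $\Gamma(\xi,w)=2\operatorname{Re}\operatorname{artanh}(\xi/w)$, and the power series gives
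$$
|\Gamma(\xi,w)/\xi-Q(w)|\le\xi^2\qquad(0<\xi\le\tfrac12,\ \operatorname{Re}w\ge1). \tag{10}
$$

**Lemma 3 (Primal and dual measures).** For every $c\in(0,\infty)$ there are a segment $S=[1-ib,1+ib]$, finite nonnegative measures $\mu,\kappa$ on $S$, and $\gamma>0$ with these properties.

(a) The measure $\mu$ is symmetric about the real axis, has no atoms, and has support $S$. Moreover $U^\mu=1$ on $S$, $|\mu|=c$, and $\int Q\,d\mu=\Phi(c)$.

(b) $Q-U^\kappa=\gamma$ on $S$, and $Q-U^\kappa\le\gamma$ on $\{\operatorname{Re}w\ge1\}$.

(c) $|\kappa|+\gamma c=\Phi(c)$.

*Proof.* Choose $k$ with $\mathbf K/(\pi\mathbf K')=c$. Standard facts on Jacobi functions are taken from Whittaker and Watson (1927, Chapter 22). The function $q(z)=\operatorname{dn}^2z$ maps the rectangle $0<\operatorname{Re}z<\mathbf K$, $0<\operatorname{Im}z<\mathbf K'$ onto the lower half-plane. Let $Z(z)=\int_0^z(q-\mathbf E/\mathbf K)$ be Jacobi's zeta function, and set
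$$
w=X+iY=1-\frac{2i\mathbf K}{\pi}Z(z).
$$
We have $k'^2<\mathbf E/\mathbf K<1$, $Z(\mathbf K)=0$, and $Z(\mathbf K+i\mathbf K')=-i\pi/(2\mathbf K)$, and $Z$ has a simple pole at $i\mathbf K'$. With $b=(2\mathbf K/\pi)\max_{[0,\mathbf K]}Z$, the sides of the rectangle correspond as follows.

| Side | Values of $q$ | Image under $w$ |
|---|---|---|
| bottom | $[k'^2,1]$ | from $1$ to $1-ib$ and back |
| right | $[0,k'^2]$ | $[0,1]$ |
| top | $(-\infty,0]$ | negative imaginary axis |
| left | $[1,\infty)$ | $[1,\infty)$ |

By the argument principle, $w$ maps the rectangle conformally onto the lower quadrant of $\mathbb H$ minus $S$. On the right face of $S$ we have $q>\mathbf E/\mathbf K$, and on the left face $q<\mathbf E/\mathbf K$.

(a) Extend $u=1-\operatorname{Im}z/\mathbf K'$ evenly in $Y$. It is harmonic in $\mathbb H\setminus S$, equals one on $S$, and vanishes on the imaginary axis and at infinity. Hence $u=U^\mu$, where $2\pi\mu$ is the flux through the two faces of $S$. Flux is conformally invariant and has density $1/\mathbf K'$ along the bottom side. So $\mu$ has no atoms, has support $S$, and has mass $2\mathbf K/(2\pi\mathbf K')=c$. At $w=0$ we have $q=0$ and $|dw/dz|=2\mathbf E/\pi$. By (10),
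$$
\int Q\,d\mu=u_X(0)=\frac{\pi}{2\mathbf E\mathbf K'} .
$$

(b) Define a harmonic function $W$ on the slit quadrant by
$$
W_X-iW_Y=-\frac{\alpha}{q},\qquad \alpha=\frac{(\pi k')^2}{2\mathbf E^2}.
$$
Since $q$ is real on the boundary, $W_Y=0$ there. Thus $W$ extends evenly to a harmonic function on $\mathbb H\setminus S$. It is constant on the punctured imaginary axis, where we set it to zero, and it has a constant value $\gamma$ on $S$.

The identity $\operatorname{dn}(\mathbf K+i\mathbf K'+z)=ik'\operatorname{sn}z/\operatorname{cn}z$ gives $-\alpha/q=-2/w^2+O(1)$ near $w=0$. Also, $1/q$ is bounded near $S$ and is $O(w^{-2})$ at infinity. Hence $Q-W$ is continuous, is harmonic off $S$, and vanishes on the imaginary axis and at infinity. It therefore equals $U^\kappa$, where
$$
2\pi\,d\kappa=\big(W_X|_{\rm right}-W_X|_{\rm left}\big)\,dY=\alpha\Big(\frac1{q_{\rm left}}-\frac1{q_{\rm right}}\Big)dY\ge0 .
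$$
In the slit quadrant $\operatorname{Im}q<0$, so $W_Y>0$. Thus $W(1+iY)$ increases from $0$ to $\gamma$ as $Y$ goes from $-\infty$ to $-b$. This gives $\gamma>0$ and $W\le\gamma$ on the line $X=1$. The maximum principle extends the bound to $X\ge1$.

(c) By (a), (b), and the symmetry of $\Gamma$,
$$
\Phi(c)=\int(U^\kappa+\gamma)\,d\mu=\int U^\mu\,d\kappa+\gamma c=|\kappa|+\gamma c.\qquad∎
$$

### 5.2. Tail estimate

We use the following bound: a stable, strictly proper, real rational function $G$ with $d$ poles satisfies
$$
\|G\|_1\le2d\sup_{\omega\in\mathbb R}|G(i\omega)| \tag{11}
$$
(Zhou et al., 1996, Theorem 4.5).

**Lemma 4 (Tail of a fitting error).** Let $(\kappa,\gamma)$ be a pair from Lemma 3 or the pair $(0,2)$, and let $0<\epsilon<1$. There are $\sigma,C>0$, independent of $n$ and $\Lambda$, with the following property. If $\Delta$ is a difference of two elements of $\mathcal T_n$ and $a=\max\{\|\Delta\|_1,e^{-\Lambda}\}$, then for all $t\ge0$,
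$$
\int_t^\infty|\Delta|\le Cna\exp\Big\{-\sigma\big[t-(1+\epsilon)^2(|\kappa|\Lambda+2\gamma n)\big]\Big\}. \tag{12}
$$

*Proof.* Assume $\Delta\ne0$. Choose $\xi\in(0,\frac12]$ with $\xi^2\le\epsilon\gamma$, and put $\sigma=\xi/(1+\epsilon)$. We first claim that every nonnegative superharmonic function $V$ on $\mathbb H$ satisfies
$$
V(\xi)\ge\xi\int V\,d\kappa . \tag{13}
$$
This is trivial for $\kappa=0$. Otherwise, (10) and Lemma 3(b) give $\Gamma(\xi,\cdot)\ge\xi U^\kappa$ on $S$, and the minimum principle extends this inequality to $\mathbb H$. Integration against a nonnegative measure proves (13) for Green potentials. A general $V$ is the increasing limit of the Green potentials $\min\{V,j\Gamma(\cdot,1)\}$, so the claim follows.

Fix $\omega\in\mathbb R$, let $\mathcal L\Delta$ be the Laplace transform of $\Delta$, and set
$$
R(w)=\frac1a\,\mathcal L\Delta\Big(i\omega-\frac{w}{1+\epsilon}\Big).
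$$
This function has at most $2n$ poles $p_j$, all with $\operatorname{Re}p_j>1$. It satisfies $|R|\le1$ on the imaginary axis. Since $|\Delta(t)|\le2C_\psi e^{-t}$, it also satisfies $|R|\le Ce^\Lambda$ on $\operatorname{Re}w=1$.

The product $R\prod_j(w-p_j)/(w+\bar p_j)$ is analytic and bounded by one in $\mathbb H$. Hence $V=\sum_j\Gamma(\cdot,p_j)-\log|R|$ is nonnegative and superharmonic. Both types of pair satisfy $Q-U^\kappa\le\gamma$ on $\operatorname{Re}w\ge1$. By (13) and (10),
$$
\begin{aligned}
\log|R(\xi)|&\le\sum_j\big[\Gamma(\xi,p_j)-\xi U^\kappa(p_j)\big]+\xi\int\log|R|\,d\kappa\\
&\le\xi\big[2n(1+\epsilon)\gamma+|\kappa|\Lambda\big]+C .
\end{aligned}
$$
Since $aR(\xi)=\mathcal L\Delta(i\omega-\sigma)$, this bounds the frequency response of $e^{\sigma t}\Delta(t)$ uniformly in $\omega$. Inequality (11) then bounds $\|e^{\sigma t}\Delta\|_1$, which gives (12). ∎

## 6. Plants made indistinguishable by drift

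Fix $c>0$, and take $S$ and $\mu$ from Lemma 3. In this section $N$ is even, $r=\lceil N^{3/4}\rceil$, and asymptotic notation refers to $N\to\infty$.

### 6.1. An all-pass delay line

Place $p_j=1+i\omega_j$, $1\le j\le N$, at the quantiles $\mu\{\operatorname{Im}w\le\omega_j\}=(j-\frac12)c/N$. These points are distinct and form conjugate pairs. Define
$$
B(s):=\prod_{j=1}^N\frac{\bar p_j-s}{p_j+s},\qquad F(s):=\Big(\frac3{s+3}\Big)^r,
$$
$$
G_{12}:=\frac{(1-B)F}{s},\qquad G_{21}:=(1+B)F .
$$
We have $B(0)=1$. By Lemma 3(a), the delay of $B$ at zero frequency is
$$
D:=-B'(0)=\sum_jQ(p_j)=(1+o(1))\,N\Phi(c)/c . \tag{14}
$$

**Lemma 5 (Delay-line estimates).** All partial-fraction coefficients of $G_{12}$ and $G_{21}$ have modulus at most $e^{N/c+o(N)}$. Moreover,
$$
G_{12}(0)G_{21}(0)=2D,\qquad \|sG_{12}G_{21}\|_1\le2+o(1). \tag{15}
$$

*Proof.* The residue of $B$ at $-p_l$ has modulus $2\exp\sum_{j\ne l}\Gamma(p_l,p_j)$. Along $S$, the function $\Gamma(p_l,\cdot)$ decreases with the distance from $p_l$. Bound each term by the $\mu$-average over the arc between $p_j$ and its neighbor on the side of $p_l$. These arcs do not overlap and each has mass $c/N$, so
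$$
\sum_{j\ne l}\Gamma(p_l,p_j)\le\frac Nc\,U^\mu(p_l)=\frac Nc .
$$
It follows that $|B|\le1+2Ne^{N/c}$ on the circle $|s+3|=1$. On that circle and at the points $-p_j$, we have $|F|\le3^r$ and $|s|\ge1$. The coefficient bound follows, with Cauchy's estimate for the pole at $-3$.

The first identity in (15) is immediate. Since $sG_{12}G_{21}=F^2-(BF)^2$ and $\|F\|_1=1$, it remains to show $\|BF\|_1\le1+o(1)$.

Write $B(i\omega)=e^{-i\varphi(\omega)}$ with $\varphi(\omega)=2\sum_j\arctan(\omega+\omega_j)$. The phase is odd, $\varphi'(0)=D$, and $|\varphi'''|\le4N$. Hence $|\varphi'(\omega)-D|\le2N\omega^2$. With $\omega=\eta/\sqrt r$, define
$$
\Psi(\eta)=\big(e^{-i(\varphi(\omega)-D\omega)}-1\big)F(i\omega)e^{ir\omega/3}.
$$
For $r\ge12$,
$$
|F(i\omega)|=\Big(1+\frac{\eta^2}{9r}\Big)^{-r/2}\le\Big(1+\frac{\eta^2}{108}\Big)^{-6}.
$$
The logarithmic $\eta$-derivative of $F(i\omega)e^{ir\omega/3}$ has modulus at most $|\eta|/9$. Therefore
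$$
\|\Psi\|_{L^2}+\|\Psi'\|_{L^2}\le CNr^{-3/2}\le CN^{-1/8}.
$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse Fourier transform of $\Psi$ has $L^1(\mathbb R)$ norm $O(N^{-1/8})$. Up to a shift and a norm-preserving dilation, it is the impulse response of $BF$ minus that of $F$ delayed by $D$. Thus $\|BF\|_1\le1+O(N^{-1/8})$. ∎

### 6.2. Weak feedback and the lower bound

The product $G_{12}G_{21}$ has about $2N$ poles. The next proof produces it with about $N$ states.

**Proposition 1 (Lower bound for every seeker).** Fix $c,\epsilon>0$. For all large even $N$, all $n\ge N+r+1$, and all $\delta>0$,
$$
\mathcal E_n(\delta)\ge\min\Big\{e^{-(2+\epsilon)N/c},\ (1-o(1))\sqrt{\frac{4\delta N\Phi(c)}{mc}}\Big\}, \tag{16}
$$
where the $o(1)$ term does not depend on $n$ or $\delta$.

*Proof.* *Realization.* Let $A_0$ be block diagonal. It has a block $\begin{pmatrix}-1&-\omega_j\\ \omega_j&-1\end{pmatrix}$ for each $\omega_j>0$, and one $r\times r$ block with $-3$ on the diagonal and $1$ on the subdiagonal. Then $A_0+A_0^\top\preceq-2I$.

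Let $\mathbf b_1$ select the first coordinate of every block. Let $\mathbf c_1$ select the first coordinate of each $2\times2$ block and the last coordinate of the final block. Normalize both vectors to unit length. Matching partial fractions gives real vectors $\mathbf b_2,\mathbf c_2$ such that
$$
G_{jl}(s)=\mathbf c_j^\top(sI-A_0)^{-1}\mathbf b_l
$$
for $(j,l)=(1,2)$ and $(2,1)$. Use the same formula to define $G_{11}$ and $G_{22}$. The entries of $\mathbf b_2$ and $\mathbf c_2$ are real or imaginary parts of the coefficients in Lemma 5, multiplied by factors $O(\sqrt N)$. With $\beta_N=e^{-(2+\epsilon)N/c}$, this gives
$$
\epsilon_N:=\beta_N\|\mathbf b_2\|\|\mathbf c_2\|\to0 .
$$

*A family of plants.* For $|\beta|\le\beta_N$, let $\Pi_\beta$ be the plant
$$
\dot x_0=\theta-x_0,\qquad (1-\epsilon_N)\,\dot x_1=(A_0+\beta\mathbf b_2\mathbf c_2^\top)x_1+\mathbf b_1\theta,
$$
$$
h=\tfrac m2x_0^2-G_{11}(0)\,x_0+\mathbf c_1^\top x_1 .
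$$
Assumption 1 holds with $P=I$, since $\|\ell'\|\le2$ and $|G_{11}(0)|\le1$. For a common input and zero initial states, the output of $\Pi_\beta$ minus that of $\Pi_0$ is linear in $\theta$. By the rank-one inversion formula, its transfer function is $H_\beta((1-\epsilon_N)s)$, where
$$
H_\beta=\frac{\beta G_{12}G_{21}}{1-\beta G_{22}},\qquad \|\beta G_{22}\|_1\le\epsilon_N .
$$
The equilibrium map of $\Pi_\beta$ is $\frac m2\theta^2+H_\beta(0)\theta$. By (15), uniformly in $\beta$,
$$
\theta_\beta^\star=-(1+o(1))\frac{2D\beta}{m},\qquad \|sH_\beta\|_1\le(1+o(1))\frac{m|\theta^\star_\beta|}{D}. \tag{17}
$$
Hence $\Pi_\beta\in\mathcal P_n$ for large $N$, and the minimizers $\theta^\star_\beta$ cover $[-\beta_N,\beta_N]$.

*Ripple and bias.* Run any seeker on $\Pi_0$ from $x=0$, $\theta=0$, with $\nu=0$. Put
$$
a=\tfrac12(\limsup\theta-\liminf\theta).
$$
Apply the same signal $\theta$ to $\Pi_\beta$, and let $\nu_\beta$ be the $C^1$ disturbance that makes the two measured outputs equal. The same pair $(\theta,y)$ then solves the closed loop with $\Pi_\beta$.

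The map from $\theta$ to $\dot\nu_\beta$ is stable and has zero static gain. We may therefore subtract the midpoint of the limiting range of $\theta$, and (17) gives
$$
\limsup|\dot\nu_\beta|\le(1+o(1))\,\frac{m|\theta^\star_\beta|\,a}{D}.
$$
Thus both minimizers $\pm d$ occur with admissible disturbances, where
$$
d=\min\{\beta_N,\ (1-o(1))\,\delta D/(ma)\},
$$
and $d=\beta_N$ if $a=0$. For one of the two signs the ultimate error is at least $a+d$. The inequality $a+\delta D/(ma)\ge2\sqrt{\delta D/m}$ and (14) give (16). ∎

## 7. Minimax error and optimality of the relay

**Theorem 1 (Sharp minimax error).** Fix $\lambda,m>0$ and $M\ge3m+2$, and consider the problem of Section 2. Let $\delta\to0$ and $n\to\infty$ at any relative rate, with $n=\infty$ allowed. Then
$$
\mathcal E_n(\delta)=(1+o(1))\sqrt{\frac{2\delta T}{m}}
=(1+o(1))\sqrt{\frac{\delta\log(\lambda/\delta)}{m\lambda}\,\Phi\Big(\frac{4n}{\log(\lambda/\delta)}\Big)} . \tag{18}
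$$
A relay of Section 3 attains (18) with
$$
\tau\sim T,\qquad \rho=\sqrt{\frac{2\delta}{m\tau}},\qquad h_g\sim\frac\delta\rho .
$$
The unfitted relay suffices when $n/\Lambda\to\infty$.

*Proof.* By passing to subsequences, assume $2n/\Lambda\to c_\infty\in[0,\infty]$. By (3), $T$ is comparable to $\min\{n,\Lambda\}$, so $T\to\infty$. Fix $\epsilon\in(0,1)$.

*Upper bound.* For a dwell $\tau$ comparable to $T$, set $\rho=\sqrt{2\delta/(m\tau)}$ and $h_g=(1+\epsilon)\delta/\rho$. Then
$$
\rho\tau=\frac{2\delta}{m\rho}=\sqrt{\frac{2\delta\tau}{m}}\to0,\qquad \rho+\sqrt\delta=o(h_g). \tag{19}
$$
On late legs $|\dot\nu|\le(1+\epsilon/2)\delta$, and $J'$ is Lipschitz with a constant that depends only on $M$. Once (6) is verified, Lemma 1 bounds the error by
$$
\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac{2\delta\tau}{m}} . \tag{20}
$$

If $c_\infty=\infty$, use the unfitted relay with $\tau=\Lambda\sim T$. For $t\ge\tau$ we have $|\psi(t)|\le C_\psi\sqrt\delta$, so (9) and (19) give (6).

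If $c_\infty<\infty$, use the fitted relay with $\tau=(1+\epsilon)^3T$. Take $(\kappa,\gamma)$ from Lemma 3 with $c=c_\infty$, or take $(0,2)$ if $c_\infty=0$. By Lemma 3(c) or (3), respectively,
$$
|\kappa|\Lambda+2\gamma n=(1+o(1))T,\qquad n\le CT .
$$
On a late leg, let $\Delta=\psi-\widehat\psi$, and define $a$ as in Lemma 4. Far enough along the sequence, (12) gives
$$
\int_{t-1}^\infty|\Delta|\le Ca\,t\,e^{-\sigma\epsilon t/4}\qquad(t\ge\tau). \tag{21}
$$
At $t=\tau$ the right side is at most $a/2$. Hence $a\le2\int_0^\tau|\Delta|+\sqrt\delta$. The fit (7) gives
$$
\int_0^\tau|\Delta|\le2\int_0^\tau|\widehat g-\psi|+\sqrt\delta .
$$
Let $t\ge\tau$ be any time on the leg. By (9) and (19), $|\widehat g-\psi|\le|J'(\theta(t))|+Cth_g$ throughout $[0,\tau]$. Therefore $a\le Ct^2(|J'(\theta(t))|+h_g)$. Substitution into (21) yields, uniformly for $t\ge\tau$,
$$
\int_{t-1}^t|\Delta|\le o(1)\big(|J'(\theta(t))|+h_g\big).
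$$
On the other hand, (8) and (9) give
$$
|g(t)-J'(\theta(t))|\le(1+\epsilon/2)\frac\delta\rho+C\rho+\int_{t-1}^t|\Delta| .
$$
This proves (6). Letting $\epsilon\to0$ in (20) completes the upper bound.

*Lower bound.* Suppose $c_\infty>0$, and fix $c\in(0,c_\infty)$. Let $N$ be the largest even integer with $(2+2\epsilon)N\le c\Lambda$. Eventually $N+r+1\le n$. The first term in (16) is at least $e^{-\Lambda(2+\epsilon)/(2+2\epsilon)}$, which is of larger order than $\sqrt{\delta\Lambda}$. Hence
$$
\mathcal E_n(\delta)\ge(1-o(1))\sqrt{\frac{2\delta\Lambda\Phi(c)}{(1+\epsilon)m}} .
$$
Now let $\epsilon\to0$ and $c\to c_\infty$.

Suppose $c_\infty=0$, so that $T\sim4n$. Fix any $c>0$, and take the largest even $N$ with $N+r+1\le n$. Then $N\sim n$, and the first term in (16) is $e^{-o(\Lambda)}$. Thus
$$
\mathcal E_n(\delta)\ge(1-o(1))\sqrt{\frac{4\delta n\Phi(c)}{mc}} .
$$
Letting $c\to0$ and using (3) finishes the proof. ∎

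**Corollary 1 (All plant orders).** There are $C,\delta_0>0$, depending only on $(\lambda,m,M)$, such that for all $1\le n\le\infty$ and $0<\delta\le\delta_0$,
$$
C^{-1}\le\frac{\mathcal E_n(\delta)}{\sqrt{\delta\min\{n,\log(1/\delta)\}}}\le C .
$$

*Proof.* Theorem 1 gives the claim for all $n$ beyond some $n_0$. Since $\mathcal E_n$ is nondecreasing in $n$, it remains to bound $\mathcal E_1$ from below. Apply the ripple-and-bias step of Proposition 1 to the plants $\dot x=\theta-x$, $h=\frac m2x^2-m\theta^\star x$. The masking disturbance is $\nu=m\theta^\star x$, with $\limsup|\dot\nu|\le2m|\theta^\star|a$. This gives $\mathcal E_1(\delta)\ge\min\{\frac12,\sqrt{2\delta/m}\}$. ∎

The next result shows that retuning cannot replace the fit.

**Proposition 2 (Cost of discarding the dwell data).** For any tuning with $\tau\ge1/\lambda$ and $\rho\tau\le1$, possibly depending on $\delta$, the error of the unfitted relay on $\mathcal P_2$ is at least
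$$
(1-o(1))\sqrt{\frac{\delta\log(\lambda/\delta)}{m\lambda}}\qquad(\delta\to0).
$$
Consequently, such a relay can attain (18) if and only if $n/\Lambda\to\infty$.

*Proof.* Call the error $\mathcal E$. We may assume $\mathcal E\le\sqrt{2\delta\Lambda/m}$. The leg length gives $\rho\tau\le2\mathcal E$.

Use the states $\dot x_j=-j(x_j-\theta)$, $j=1,2$, started at equilibrium, with outputs for which $\theta^\star=0$. Then $\limsup|x_1|\le\mathcal E$, and every late reversal is caused by (5), which reads $\dot y\ge\rho h_g$. On each leg,
$$
\dot x_j=v(1-\alpha_je^{-jt}),\qquad 0\le\alpha_j\le2,
$$
and $\alpha_1\ge2(1-e^{-\tau})$ after the first leg.

First take $h=\frac m2x_1^2$ and $\dot\nu=-\delta$. Since reversals continue,
$$
m\mathcal E\ge h_g+\delta/\rho . \tag{22}
$$

Next take $h=\frac m2x_1^2+x_2-x_1$ and $\nu=0$. On late legs, $\widehat g(t)\ge\frac12e^{-t}-2m\mathcal E$ for $t\ge\tau$. If $e^{-\tau-1}>6m\mathcal E$, then $\widehat g>h_g$ for $t\in[\tau,\tau+1]$. Rightward legs would last exactly $\tau$ and leftward legs at least $\tau+1$, which is impossible for bounded $\theta$. Hence $\tau\ge(1-o(1))\Lambda$, and so $\rho=o(\mathcal E)$.

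Finally, fix $\epsilon\in(0,1)$ and put $d=(h_g-\delta/\rho)/m+\epsilon\mathcal E$. By (22), $|d|\le2\mathcal E$. We claim that $\mathcal E\ge\rho\tau-d$. This is clear if $d>\rho\tau/2$. Otherwise take $h=\frac m2x_1^2$, $\dot\nu=\delta$, and $\theta(0)=d-\rho\tau<0$. At time $\tau$ of any leg with $|\theta|\le4\mathcal E$,
$$
\dot y/\rho=m\operatorname{sgn}(v)\,\theta+\delta/\rho+o(\mathcal E).
$$
The test (5) therefore succeeds at $\theta=d$ on a rightward leg and at $\theta=d-\rho\tau\le-d$ on a leftward leg. The parameter oscillates between these two points forever, which proves the claim.

Combining the claim with (22) gives
$$
(2+\epsilon)\mathcal E\ge\rho\tau+\frac{2\delta}{m\rho}\ge2\sqrt{\frac{2\delta\tau}{m}} .
$$
Since $\epsilon$ is arbitrary, the bound follows. The last assertion follows from Theorem 1 and $\Phi(c)<1$ for finite $c$. ∎

**Remark 1 (Scope of the lower bound).** Assumption 3 makes $\mathcal E_n$ an asymptotic gain in the sense of Sontag and Wang (1996): the seeker must recover from an arbitrary finite sensor upset. Proposition 1 uses this requirement. If the drift bound holds from time zero and the plant never changes, a seeker may identify the optimum once and stop. That problem is not treated here. The exact constant for fixed $n$, or under a prescribed bound on $\|A\|$, is also not determined.

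**Remark 2 (Realization).** The relays use $\dot\theta=v$ and the exact derivative $\dot y$. The integral-sliding channel of Kim (2026) provides the former under bounded matched perturbations. The super-twisting differentiator provides the latter in finite time when a bound on $|\ddot y|$ is known (Levant, 1998). A finite period of wrong estimates is harmless, because the accuracy proof uses only late legs. The fit (7) is nonconvex, and no claim is made about its computational cost.

## 8. Values of the transition function

Table 1 evaluates (2). By Theorem 1 and Proposition 2, its last column is the limiting ratio of the minimax error to the error of the best unfitted relay.

**Table 1.** Dependence of the minimax error on plant order.

| $k^2$ | $n/\log(\lambda/\delta)$ | $c$ | $\Phi(c)$ | $\sqrt{\Phi(c)}$ |
|---|---|---|---|---|
| 0.10 | 0.050 | 0.199 | 0.398 | 0.631 |
| 0.50 | 0.080 | 0.318 | 0.627 | 0.792 |
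| 0.90 | 0.127 | 0.509 | 0.882 | 0.939 |
| 0.99 | 0.187 | 0.747 | 0.982 | 0.991 |

Using the order bound and the amplitude bound separately would give $\min\{2c,1\}$ in place of $\Phi(c)$. The gap near $c=\frac12$ is the effect of the fringing field. In the limit, the dwell data improve the error by less than one percent at $n\approx0.19\log(\lambda/\delta)$. These values are asymptotic and are not estimates for moderate drift.

## 9. Conclusion

The minimax asymptotic gain from sensor drift to parameter error was determined, with its leading constant, for one tunable parameter, small drift, and high-order plants satisfying Assumptions 1 and 2. It equals $(1+o(1))\sqrt{2\delta T/m}$, where the effective memory $T$ is given by the central field of a parallel-plate capacitor. Fixed-speed relay motion is asymptotically optimal among all seekers. The logarithmic dwell is the right choice when the order is much larger than $\log(1/\delta)$. Otherwise, a fitted transient shortens the dwell to $T$.
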